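# How Much Trim Loss Does a Limited Assortment Force? Worst-Case Rates for Two-Dimensional Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A plant that makes its own stock sheets can adapt their sizes to the order at hand, but can afford only $p$ sizes, with $q\le p$ different widths. We study the trim loss that these limits force on the worst order. Items are unrotated rectangles with sides at most 1, any stock size up to $A\times B$ may be chosen ($A,B$ integers), and patterns may be run at fractional levels, as in mass production.

For fixed $A,B$ and $K=AB$, the worst-case relative loss has order $1/q+p^{-K/(K+1)}$, up to a polylogarithmic factor in the second term. This holds for both guillotine and arbitrary patterns, whereas one item size per stock gives order $1/q+p^{-1/2}$. For $A=B=N$ and $q\le 2^N$, the worst-case loss of guillotine patterns is $\Theta(1/(Nq))$, with absolute constants. For arbitrary patterns it is $N^{-2+o(1)}$ whenever $q\to\infty$ and $q=N^{o(1)}$.

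*Key words:* Assortment Problem, Trim Loss, Guillotine Cutting, Worst-Case Analysis.

## 1 Introduction

Keeping more stock sizes saves material, but each size costs setups and storage. The assortment problem asks for the best compromise on a given order. A plant, however, must fix its storage and cutting equipment before it knows the orders. It therefore matters what a given number of stock sizes can guarantee, and how this depends on the equipment. The aim of this paper is to answer that question for rectangles.

Our starting point is the glass plant studied by Arbib and Marinelli [3], which has three features:

(i) the stock sizes are chosen by the plant;

(ii) there are separate limits on the numbers of stock sizes and of stock widths;

(iii) each stock is cut into items of one size.

We keep (i) and (ii), and compare (iii) with guillotine patterns and with arbitrary patterns. The difference can be large.

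**Example 1** The first example of [3] asks for 4800 items of size $57\times145$ and 4800 of size $60\times135$ (centimetres), to be cut from one stock size. The solution given there, under (iii), loses 497 square metres. Now take a $117\times280$ stock. Put items of the first size in two opposite corners, and items of the second size in the other two. Only a central $3\times10$ hole remains, and the whole order loses 7.2 square metres. This pattern cannot be made by guillotine cuts. □

The results are summarized in §1.1 and compared with earlier work in §1.2. Section 2 defines the problem and develops the tools. Section 3 treats a fixed maximum stock size and a growing assortment, and Section 4 treats large stocks. Section 5 discusses integrality, computation and the remaining gaps.

### 1.1 Setting and summary of results

Scale the two axes so that no item is wider or higher than 1. Any stock size up to $A\times B$ may be chosen after the order is known. The largest stock thus holds at least $K=AB$ copies of any item. Items are not rotated, and activation levels may be fractional. Table 1 gives the ratio of waste to item area that is unavoidable on the worst order. The bounds do not depend on the number of item sizes.

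| Patterns | $A,B$ fixed, $K=AB$ | $A=B=N$, constants independent of $N$ |
|---|---|---|
| one item size per stock | $\Theta(1/q+p^{-1/2})$ | $\Theta\big((1/q+p^{-1/2})/N\big)$ |
| guillotine | $1/q+p^{-K/(K+1)}$ (†) | $\Theta(1/(Nq))$, if $q\le2^N$ |
| arbitrary | $1/q+p^{-K/(K+1)}$ (†) | $N^{-2+o(1)}$, if $q\to\infty$ and $q=N^{o(1)}$ |

*Table 1. Worst-case loss with $p$ stock sizes and $q\le p$ widths (Proposition 3 and Theorems 9, 12, 13). (†) Up to constants, and a factor $\log^7(2p)$ in the second term.*

The first row is elementary and serves as a benchmark. For fixed $A,B$, guaranteeing a loss $\varepsilon$ takes about $\varepsilon^{-2}$ stock sizes under (iii). It takes about $\varepsilon^{-1-1/K}$ with guillotine patterns, and arbitrary patterns cannot improve this exponent.

For large stocks the guillotine restriction becomes expensive. Arbitrary patterns reach loss $N^{-2+o(1)}$ with $O(\log\log N)$ stock sizes. Guillotine patterns need $N^{1-o(1)}$ sizes for this, and rule (iii) needs $N^{2-o(1)}$.

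### 1.2 Related problems

Gilmore and Gomory [12] observed that several stock sizes reduce waste. Methods for selecting the sizes were given by Wolfson [18], Beasley [6] and Agrawal [1], among others; see the survey [16] and the two-objective model in [13]. The $p$-median approach of [3] was developed further in [4], and glass defects are treated in [5]. Approximation schemes are known for a related container selection problem with one item per container [15].

These works compute or approximate the optimum of a given instance. We bound the optimum itself. Shelf packing [8] gives loss $O(1/N)$ with a single $N\times N$ stock, and rounding to a grid gives the first row of Table 1. We know of no stronger earlier guarantee in this setting, and of no earlier lower bounds for the other two rows. Packing a large square with tilted unit squares (see [14]) is a different problem, since its container is prescribed.

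Several ideas come from other fields.

- Lemma 4 is a weighted analogue of the sunflower argument by which Erdős and Sárközy [10] find disjoint sets with equal sums. In the language of [17], it extracts a large completely mixable part of a distribution.
- The division into concentrated and spread cases in §3.1 is in the spirit of [2].
- Lemma 6 uses the conservative scales of Fekete and Schepers [11].
- Lemma 7 uses Burkholder's function for the weak-type inequality for martingale transforms [7].
- Lemma 11 is a quantitative use of the bilinearity of area that underlies Dehn's theorem [9].

All the facts we need are proved below.

## 2 Problem formulation and basic tools

Let $A,B$ and $q\le p$ be positive integers. We use the following terms.

- An *order* is a finite list of item sizes $(w_i,h_i)\in(0,1]^2$ with requirements $d_i>0$.
- A *stock size* is a pair $(W,H)\in(0,A]\times(0,B]$.
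- A *pattern* places unrotated items in a stock, with disjoint interiors. Its *waste* is the uncovered area. It is *guillotine* if the items can be separated by recursive edge-to-edge cuts parallel to the sides, in any number of stages.
- A *plan* gives nonnegative real activation levels to finitely many patterns, and produces exactly $d_i$ items of size $i$. A *partial plan* produces at most $d_i$.
- The *loss* of a plan or partial plan is its total waste divided by the area of the items produced.

**Problem 2** *What loss can be guaranteed for every order by a plan with at most $p$ stock sizes and at most $q$ stock widths?*

Let $\tau_{\rm all}(A,B;p,q)$ be the supremum, over orders, of the infimum of the loss over such plans. Define $\tau_{\rm guil}$ in the same way for guillotine patterns, and $\tau_{\rm one}$ for rectangular grids of one item size. Then $\tau_{\rm all}\le\tau_{\rm guil}\le\tau_{\rm one}$, and all three are nonincreasing in each argument. We write $\log$ for $\log_2$.

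A stock can be replaced by the largest array of its copies that fits in $A\times B$. This preserves the loss and both budgets. Hence all our upper bounds can be attained with $W>A/2$ and $H>B/2$.

### 2.1 One item size per stock

**Proposition 3** *Let $s=\min\{q,\lfloor\sqrt p\rfloor\}$. Then*
$$\frac1{18Ns}\le\tau_{\rm one}(N,N;p,q)\le\frac8{Ns}.$$

*Proof.* Use the $s^2$ stocks with both sides in $\{N-j/s:0\le j<s\}$. The largest grid of a given item in $N\times N$ has sides exceeding both $N-1$ and $N/2$. Rounding them up gives loss at most $(1+2/(Ns))^2-1\le 8/(Ns)$.

For the lower bound, put $\varepsilon=1/(12Ns)$. Require equal areas of the $9s^2$ items with both sides in $\{1-j\varepsilon:0\le j<3s\}$. Suppose that a grid with $a$ columns of items of width $w$ has loss below $\varepsilon$ in a stock of width $W$. Then $a\le N$ and $w\le W/a<w+\varepsilon$. So $a$ is the integer nearest to $W$, and $W$ determines $w$. In the same way the stock height determines the item height.

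At most $\min\{3sq,p\}\le3s^2$ item sizes can therefore be cut with loss below $\varepsilon$. The loss of the plan is at least $2\varepsilon/3$. □

By monotonicity, this also gives the first entry of Table 1 for all fixed $A,B$.

### 2.2 Groups with equal sums

A *supply* is a finite set of pieces $i$, each with an amount $\mu_i\ge0$ and a value $x_i$, which is a number or a vector. We normalize the amounts so that $\sum_i\mu_i=1$.

A *grouping* gives nonnegative weights to tuples of pieces, repetitions allowed, so that the weighted number of occurrences of each $i$ is at most $\mu_i$. The weighted number of all occurrences is the fraction *covered*.

Let $S_k$ be the sum of the values of $k$ independent pieces drawn from $\mu$, and put
$$P_k=\max_x\Pr[S_k=x],\qquad P_0=1 .$$

**Lemma 4** *For every supply and every $n\ge1$, there are $k\in\{1,\dots,n\}$ and a grouping by $k$-tuples, all with the same sum of values, that covers a fraction at least $P_n^{1/n}$.*

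*Proof.* The ratios $P_k/P_{k-1}$, $1\le k\le n$, have product $P_n$. Choose $k$ with $P_k/P_{k-1}\ge P_n^{1/n}$, and $x$ with $\Pr[S_k=x]=P_k$. Give each tuple $(i_1,\dots,i_k)$ with sum $x$ the weight $\mu_{i_1}\cdots\mu_{i_k}/(kP_{k-1})$. The amount of piece $i$ used is
$$\mu_i\,\frac{\Pr[S_{k-1}=x-x_i]}{P_{k-1}}\le\mu_i .$$
These amounts add up to $P_k/P_{k-1}$. □

If $S_n$ takes at most $V$ values, the fraction covered is at least $V^{-1/n}$. We will apply the lemma repeatedly to what remains of a supply. If each application covers a fraction at least $1/r$ of the remainder, then $r$ applications cover at least half of the supply.

Lemma 4 dictates the sum. When $P_{n-1}$ is small, the sums can instead be taken from a sparse random set, which different supplies can share.

**Lemma 5** *Suppose that the values lie in $\{1,\dots,M\}$ and that $P_{n-1}\le\theta\le1$. Let $\mathcal W$ contain each element of $\{1,\dots,nM\}$ independently with probability $\theta$. Then there is a grouping by $n$-tuples with sums in $\mathcal W$ that covers an expected fraction at least $1/(8n)$.*

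*Proof.* Put $Z_i=\theta^{-1}\sum_{x\in\mathcal W}\Pr[S_{n-1}=x-x_i]$. Accept a tuple $(i_1,\dots,i_n)$ if its sum is in $\mathcal W$ and $Z_{i_j}\le4n$ for all $j$. Give each accepted tuple the weight $\mu_{i_1}\cdots\mu_{i_n}/(4n^2\theta)$. A piece with $Z_i>4n$ is not used. Any other piece is used in an amount at most $\mu_iZ_i/(4n)\le\mu_i$.

Fix a tuple with sum $x$. Conditionally on $x\in\mathcal W$, each $Z_{i_j}$ has expectation at most $1+P_{n-1}/\theta\le2$. By Markov's inequality and a union bound, the tuple is accepted with probability at least $\theta/2$. The expected fraction covered is thus at least $n(\theta/2)/(4n^2\theta)=1/(8n)$. □

### 2.3 Squares of nearly equal size

Consider a pattern of squares with sides $s_1,\dots,s_n\in[1,1+1/(2N)]$, where $n\ge1$, in a rectangle $W\times H$ with $W,H<N+1$. Let $z$ be its waste, and put
$$a=\lfloor W\rfloor,\qquad b=\lfloor H\rfloor,\qquad u=W/a,\qquad v=H/b .$$
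We show that small waste forces the sides to be close to $u$, a number that depends only on the stock width.

A *horizontal chain* is a sequence of squares, each lying entirely to the left of the next. Vertical chains are defined likewise.

**Lemma 6** *Every such pattern satisfies*
$$\sum_j(s_j-u)^2\le3z,\qquad \max_j|s_j-u|\le6Nz,\qquad bW+aH-2\sum_js_j\le4z. \tag{1}$$

*Proof.* Put $s_0=\min\{u,v,s_1,\dots,s_n\}$, $\sigma=\max_js_j-s_0$ and $\kappa=s_0-N\sigma$. Since $s_0\ge1$ and $\sigma\le1/(2N)$, we have $\kappa\ge1/2$. Define $f_0(s)=1$ and $f_1(s)=s-\kappa$. Both are nonnegative for $s\ge s_0$.

For $f\in\{f_0,f_1\}$, every horizontal chain $J$ satisfies $\sum_{j\in J}f(s_j)\le af(u)$. For $f_0$ this says $|J|\le a$. For $f_1$ and $|J|=a$, the sum is at most $W-a\kappa=af_1(u)$. For $f_1$ and $|J|<a$, it is at most
$$(a-1)(N+1)\sigma\le aN\sigma\le af_1(u).$$
Vertical chains obey the corresponding bound $bf(v)$.

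For affine functions $f,g$, define the bilinear form
$$D(f,g)=ab\,f(u)g(v)-\sum_jf(s_j)g(s_j).$$
We claim that $D_{kl}:=D(f_k,f_l)\ge0$ for $k,l\in\{0,1\}$. Replace square $j$ by a rectangle $f_k(s_j)\times f_l(s_j)$. Put its left side at the largest $f_k$-weight of a horizontal chain lying entirely to the left of $j$. Position its bottom in the same way, using $f_l$. Any two squares were separated by a vertical or a horizontal line, and their replacements remain so. All the new rectangles lie in a box $af_k(u)\times bf_l(v)$, and comparing areas proves the claim.

The identity function is $f_1+\kappa f_0$, so
$$z=D_{11}+\kappa(D_{10}+D_{01})+\kappa^2D_{00}. \tag{2}$$
It follows that $bW-\sum_js_j=D_{10}+\kappa D_{00}\le2z$, and likewise $aH-\sum_js_j\le2z$. This proves the third inequality.

The function $\varphi(s)=s-u$ equals $f_1-(u-\kappa)f_0$ and vanishes at $u$. Using (2), we get
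$$\sum_j(s_j-u)^2=-D(\varphi,\varphi)\le(u-\kappa)(D_{10}+D_{01})\le2(u-\kappa)z. \tag{3}$$
As $0\le u-\kappa\le3/2$, the first inequality follows.

For the second, let $\rho=\max_j|s_j-u|$. We may assume $\rho>2z$. Since $ab(u-v)=D_{10}-D_{01}$, we have $|u-v|\le2z<\rho$. Hence $u-s_0\le\rho$ and $\sigma\le2\rho$, so $u-\kappa\le3N\rho$. Now (3) gives $\rho^2\le6N\rho z$. □

Guillotine patterns obey a much stronger estimate.

**Lemma 7** *If the pattern is guillotine, then for every $\lambda>0$ at most $4z/\lambda$ squares have $|s_j-u|\ge\lambda$.*

*Proof.* Let
$$U(\xi,\zeta)=\begin{cases}\xi\zeta&\text{if }\max\{|\xi|,|\zeta|\}<1,\\ 1-|\xi-\zeta|&\text{otherwise.}\end{cases}$$
For fixed $|\zeta|<1$, this is continuous and piecewise linear in $\xi$, with successive slopes $1,\zeta,-1$. For $|\zeta|\ge1$ the slopes are $1,-1$. By symmetry, $U$ is concave and 1-Lipschitz in each variable separately. The same is true of
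$$V(x,y)=\lambda\,U\Big(\frac{x-u}\lambda,\frac{y-u}\lambda\Big).$$
Moreover, $V(x,x)=\min\{\lambda,(x-u)^2/\lambda\}\ge0$, and $V(u,y)\le0$ for every $y$.

Consider any guillotine pattern of squares in a rectangle $W'\times H'$, where zero sides are allowed. Let $a',b'$ be positive integers that bound the numbers of squares in its horizontal and vertical chains. We claim that, summing over its squares,
$$\sum_jV(s_j,s_j)\le a'b'\,V\Big(\frac{W'}{a'},\frac{H'}{b'}\Big)+b'W'+a'H'-2\sum_js_j. \tag{4}$$

For an empty pattern, (4) follows from $V(x,y)\ge-|x-y|\ge-x-y$ for $x,y\ge0$. For one square and $a'=b'=1$, it follows from the Lipschitz property.

Next suppose that a vertical cut splits the rectangle into two parts that satisfy (4) with $(a_1,b')$ and $(a_2,b')$, where $a_1+a_2=a'$. Adding the two inequalities and using concavity in the first variable gives (4) for the whole. Horizontal cuts are symmetric. Attaching empty parts of zero width or height therefore proves (4) for one square and all $a',b'$.

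With two or more squares, some guillotine cut has squares on both sides; say it is vertical. Horizontal chains from the two sides can be concatenated, so suitable positive $a_1,a_2$ exist. Induction on the number of squares proves (4).

Apply (4) to the original pattern with $a'=a$ and $b'=b$. Since $V(u,v)\le0$, the right side is at most $4z$ by (1). Each square with $|s_j-u|\ge\lambda$ contributes $\lambda$ to the left side, and the other terms are nonnegative. □

**Corollary 8** *For all $N$ and $q\le p$,*
$$\tau_{\rm all}(N,N;p,q)\ge\max\Big\{\frac1{864N^2q^2},\ \frac1{216N^4q}\Big\},\qquad \tau_{\rm guil}(N,N;p,q)\ge\frac1{144Nq}.$$

*Proof.* Multiply all lengths by $1+1/(2N)$, so that stock sides are at most $N+1/2$. Require one square of each side $1+j/(4Nq)$, $0\le j<2q$. Their total area is at most $9q/2$.

A plan has at most $q$ values of $u$. Hence at least $q$ of the sides are at distance at least $\lambda=1/(8Nq)$ from all these values. By the first inequality in (1), the total waste is at least $q\lambda^2/3$.

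A pattern holds at most $N^2$ squares, because $D_{00}\ge0$. The patterns containing these $q$ sizes thus have total activation at least $q/N^2$. By the second inequality in (1), the total waste is at least $q\lambda/(6N^3)$.

For guillotine plans, Lemma 7 gives total waste at least $q\lambda/4$. Dividing the three bounds by $9q/2$ completes the proof. □

## 3 Stocks of a fixed maximum size

In this section $A,B$ are fixed, $K=AB$, and constants may depend on $A$ and $B$.

**Theorem 9** *There are constants $c,C>0$, depending only on $A,B$, such that for all $q\le p$,*
$$c\Big(\frac1q+\frac{p^{-K/(K+1)}}{\log^7(2p)}\Big)\le\tau_{\rm all}(A,B;p,q)\le\tau_{\rm guil}(A,B;p,q)\le C\Big(\frac1q+p^{-K/(K+1)}\Big).$$

### 3.1 Construction of the plan

We form rows from items of nearly equal height, and then stack rows of equal width. The difficulty is that different height classes must agree on their row widths. The next proof shows that each class either needs few widths of its own, or is flexible enough to use a common random list.

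**Lemma 10** *For every order and every integer $M\ge1$, there is a guillotine partial plan that produces at least a fraction $1/(32A)$ of the required items and wastes at most $2/M$ per item produced. It uses at most $130A^2M^{1+1/K}$ stock sizes, and their widths are multiples of $1/M$.*

*Proof.* Round all item sides up to multiples of $1/M$. This costs at most $2/M$ per item, and there will be no other waste. Normalize the total number of items to 1, and put
$$r=\lceil M^{1/K}\rceil,\qquad\theta=r^{1-A}.$$
Divide the items into at most $M$ classes by rounded height. Regard each class as a supply whose values are the rounded widths multiplied by $M$. Call a supply *spread* if $P_{A-1}\le\theta$. For $A=1$ every supply is spread.

*Step 1.* In each class, apply Lemma 4 with $n=A-1$ while the remainder is nonempty and not spread, but at most $r$ times. Each application covers a fraction at least $1/r$ of the remainder. Its tuples form rows of one width and one height, and we adopt this as a stock size. In total, at most $Mr$ sizes are used.

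Let $\beta$ be the number of items left in classes whose remainder is spread. In every other class, at least half of the items have been produced. So this step produces at least $(1-\beta)/2$ items. If $\beta=0$ we are done.

*Step 2.* Apply Lemma 5 with $n=A$ to all the spread remainders, using the same set $\mathcal W$. Let $F\in[0,1]$ be the fraction of these $\beta$ items that is covered. Since $\mathbb E F\ge1/(8A)$, we have $F\ge1/(16A)$ with probability at least $1/(16A)$. By Markov's inequality, $|\mathcal W|>32A^2\theta M$ has probability at most $1/(32A)$. Hence, with probability at least $1/(32A)$,
$$F\ge\frac1{16A}\quad\text{and}\quad|\mathcal W|\le32A^2\theta M. \tag{5}$$
Fix such a set $\mathcal W$. The tuples form rows of exactly $A$ items.

*Step 3.* For each $x\in\mathcal W$, regard the rows of width $x/M$, from all classes, as one supply whose values are the row heights. A sum of $B$ heights takes at most $BM$ values. So Lemma 4 with $n=B$ covers a fraction at least
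$$(BM)^{-1/B}\ge\frac1{2r^A}.$$
Stacking the rows of each tuple fills a stock of one common size. After $2r^A$ applications, at least half of these rows have been used.

By (5), this step produces at least $\beta/(32A)$ items, with at most $64A^2\theta Mr^A=64A^2Mr$ stock sizes.

Altogether we produce at least $(1-\beta)/2+\beta/(32A)\ge1/(32A)$ items. The number of sizes is at most $65A^2Mr\le130A^2M^{1+1/K}$. □

*Proof of the upper bound in Theorem 9.* Replace each item by the largest grid of its copies that fits in a unit square, and adjust its requirement. Both sides now exceed $1/2$. Normalize the total number of items to 1, so that their area exceeds $1/4$.

Fix an integer $T\ge0$. In phase $j=0,\dots,T-1$, apply Lemma 10 to the remaining order $45A$ times, with $M=2^{T-j}$. Since $(1-1/(32A))^{45A}<1/4$, at most $4^{-j}$ items enter phase $j$. Cut the items left at the end singly from $1\times1$ stocks. The total waste is at most
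$$\sum_{j<T}4^{-j}\cdot2\cdot2^{j-T}+4^{-T}\le5\cdot2^{-T},$$
so the loss is at most $20\cdot2^{-T}$.

The plan uses at most $A2^T$ widths. Summing a geometric series shows that it uses at most $C_02^{T(1+1/K)}$ sizes, for a constant $C_0$. Take the largest $T\ge1$ for which these two bounds are at most $q$ and $p$, respectively. If there is none, take $T=0$, which uses a single size. In either case $T+1$ violates one of the two conditions, so
$$2^{-T}\le2\max\{A/q,\ (C_0/p)^{K/(K+1)}\}.\qquad\square$$

### 3.2 An order that needs many stock sizes

We draw item sizes from
$$\Omega=\Big(\frac A{A+1},1\Big]\times\Big(\frac B{B+1},1\Big].$$
A pattern then has at most $K$ items. Indeed, the interior of each item contains one of the points $\big(iA/(A+1),\,jB/(B+1)\big)$ with $1\le i\le A$ and $1\le j\le B$.

The next lemma bounds the chance that $t$ item sizes nearly fill a given stock, in any arrangement.

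**Lemma 11** *Fix a stock size $(W,H)$, an integer $1\le t\le K$ and $0<\varepsilon\le1/2$. Put $R=\log(1/\varepsilon)$. Consider the lists $((w_1,h_1),\dots,(w_t,h_t))\in\Omega^t$ for which some pattern on this stock, with waste at most $\varepsilon$, contains each of the $t$ sizes and no other. These lists form a set of volume $O(R^{4K+2}\varepsilon^{t+1})$, uniformly in $(W,H)$.*

*Proof.* Extend all item sides of such a pattern across the stock. This gives at most $2K+1$ vertical and $2K+1$ horizontal strips. Each resulting cell is either empty or contained in an item. The *scheme* of the pattern records:

- the numbers of strips in the two directions;
- for each item, the index of its size and the strips that it spans;
- for each strip, the least integer $j\ge0$ such that its thickness is at most $2^j\varepsilon$.

There are $O(R^{4K+2})$ schemes. Fix one that occurs, and let $n_i\ge1$ be its number of items of size $i$. Let $X,Y\subset\mathbb R^t$ be the sets of width vectors and of height vectors of the patterns with this scheme and waste at most $\varepsilon$. It suffices to show that $\operatorname{vol}(X)\operatorname{vol}(Y)=O(\varepsilon^{t+1})$.

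Take $w\in X$ from one pattern and $h\in Y$ from another. The vertical strips of the first and the horizontal strips of the second define a pattern for $(w,h)$ on the same stock. An empty cell of size $\xi\times\zeta$ in the first pattern keeps its width, and gets height at most $2\zeta+\varepsilon$. Therefore, with $C_1=2+A(2K+1)$,
$$0\le WH-\sum_in_iw_ih_i\le C_1\varepsilon\qquad\text{for all }w\in X,\ h\in Y. \tag{6}$$

Choose any $w^0,\dots,w^t\in X$ and $h^0,\dots,h^t\in Y$. Let $\mathbf X$ and $\mathbf Y$ be the square matrices with rows $(1,w^k)$ and $(1,h^k)$. By (6), all entries of
$$\mathbf X\,\operatorname{diag}(WH,-n_1,\dots,-n_t)\,\mathbf Y^{\mathsf T}$$
lie in $[0,C_1\varepsilon]$. Since $WH\ge1/4$, taking determinants gives
$$|\det\mathbf X|\,|\det\mathbf Y|\le4\,(t+1)!\,(C_1\varepsilon)^{t+1}. \tag{7}$$

Finally, $\operatorname{vol}(X)\le2^t\sup|\det\mathbf X|$. To see this, choose maximizing points in the closure of $X$. If the maximum is zero, $X$ lies in a hyperplane. Otherwise Cramer's rule writes every point of $X$ as $w^0+\sum_{k\ge1}\lambda_k(w^k-w^0)$ with all $|\lambda_k|\le1$. The same holds for $Y$, and (7) completes the proof. □

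*Proof of the lower bound in Theorem 9.* Corollary 8 with $N=\max\{A,B\}$ gives a lower bound of order $1/q$. It remains to obtain the term in $p$.

Let $\varepsilon$ be small, $R=\log(1/\varepsilon)$ and
$$m=\lfloor c_0\,\varepsilon^{-1-1/K}R^{-6}\rfloor .$$
Draw $m$ item sizes independently and uniformly from $\Omega$, each with requirement 1. Call a nonempty set of them *tight* for a stock size if it is the set of sizes in some pattern on that stock with waste at most $\varepsilon$.

By Lemma 11, the expected number of tight sets for a fixed stock size is at most a constant times
$$\sum_{t=1}^Km^tR^{4K+2}\varepsilon^{t+1}\le\sum_{t=1}^Kc_0^t\,\varepsilon^{1-t/K}R^{4K+2-6t}.$$
The factors multiplying $c_0^t$ are bounded as $\varepsilon\to0$. So the expectation is at most $1/2$ for a small enough constant $c_0$. Disjoint sets are tight independently. Hence the probability that there are $g=\lceil3R\rceil$ pairwise disjoint tight sets is at most $2^{-g}\le\varepsilon^3$.

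Consider the $O(\varepsilon^{-2})$ stock sizes whose sides are multiples of $1/\lceil2(A+B)/\varepsilon\rceil$. For small $\varepsilon$, a union bound gives an order for which none of them has $g$ disjoint tight sets. Fix this order. For each of these stock sizes, the union of a maximal disjoint family of tight sets has at most $Kg$ elements and meets every tight set.

Any stock size can be enlarged to one of these sizes by adding area at most $\varepsilon/2$. Thus, for any stock size, there are at most $Kg$ item sizes such that every nonempty pattern with waste at most $\varepsilon/2$ contains one of them. In a plan, those patterns have total activation at most $Kg$. They produce at most $K^2g$ items.

Suppose now that
$$pK^2g\le m/2. \tag{8}$$
Then at least $m/2$ items come from patterns with waste above $\varepsilon/2$, whose total activation is at least $m/(2K)$. The required area is at most $m$, so the loss is at least $\varepsilon/(4K)$.

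Take $\varepsilon=c_1p^{-K/(K+1)}\log^{-7}(2p)$ with $c_1\le1/2$. Then
$$\varepsilon^{-1-1/K}\ge c_1^{-1}p\log^7(2p),\qquad R=O\big(\log(1/c_1)\log(2p)\big).$$
For a small enough constant $c_1$, condition (8) therefore holds for every $p$. □

## 4 Large stocks

We now let $A=B=N$. All constants in this section are absolute.

### 4.1 Guillotine patterns

**Theorem 12** *For all $N$, $p$ and $q\le\min\{p,2^N\}$,*
$$\frac1{144Nq}\le\tau_{\rm guil}(N,N;p,q)\le\frac{448}{Nq}.$$

In this range, allowing more stock sizes than widths improves the worst case by at most a constant factor.

*Proof.* The lower bound is in Corollary 8. For the upper bound, replace each item by the largest grid of its copies in an $N\times1$ rectangle, and call this a *band*. Its width lies in $(N-1,N]$ and its area exceeds $N/4$. Normalize the total number of bands to 1, and fix an integer $0\le T\le N$.

In phase $j=0,\dots,T-1$, put $Q=2^{T-j}$. Round the widths of the remaining bands up to multiples of $1/Q$, and their heights up to multiples of $1/(NQ)$. This wastes at most $2/Q$ per band produced in the phase, and leaves at most $Q$ width classes.

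Within a class, a sum of $N$ heights takes at most $N^2Q$ values. By Lemma 4, one stock size suffices to stack a fraction at least
$$(N^2Q)^{-1/N}\ge\tfrac12N^{-2/N}>\tfrac15$$
of the class. Seven applications leave less than a quarter of it. So phase $j$ uses at most $7Q$ sizes, and at most $4^{-j}$ bands enter it.

At most $4^{-T}$ bands remain at the end. Stack equal bands in $N\times N$ stocks. Each stock holds at least $N$ bands and wastes less than $2N$. The total waste of the plan is at most
$$\sum_{j=0}^T4^{-j}\cdot2\cdot2^{j-T}\le4\cdot2^{-T},$$
so its loss is at most $16/(N2^T)$.

The plan uses at most $14\cdot2^T$ sizes, and only one if $T=0$. Take $T=0$ if $q<28$, and otherwise the largest $T$ with $14\cdot2^T\le q$. Then $T\le N$ and $2^T>q/28$. □

### 4.2 Arbitrary patterns

**Theorem 13** *There is an absolute constant $C$ such that, for all $N\ge2$ and $q\le p$,*
$$\frac1{864\,q^2N^2}\le\tau_{\rm all}(N,N;p,q)\le C\,q\,(\ln N)^2\,N^{-2+(2/3)^q}.$$
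*In particular, $\tau_{\rm all}=N^{-2+o(1)}$ if $q\to\infty$ and $q=N^{o(1)}$. For large $N$, $\lceil3\ln\ln N\rceil$ stock sizes guarantee a loss $O\big(N^{-2}(\ln N)^2\ln\ln N\big)$.*

The construction extends the arrangement of Example 1 to a Latin square of large blocks. Neighbouring blocks may overlap, but only at their corners, where a few items can be left out.

**Lemma 14** *Let $1\le k\le N/10$ be an integer. Every order has a partial plan with one stock size and loss at most $38k^2/N^2$ that leaves at most a fraction $8(\ln N)/k$ of the required area unproduced.*

*Proof.* Put $L=N/k\ge10$. For each item size, take the largest grid of copies that fits in $L\times L$. Its sides exceed $L-1$. Enclose it in the smallest rectangle with sides in $\{L-j/N:0\le j<N\}$, called its *frame*. This adds area at most $2L/N\le2$.

Delete every item whose interior meets one of the four unit squares at the corners of the frame. These items lie in four $2\times2$ squares. Call what remains a *block*. A block leaves area at most 18 of its frame uncovered, so its area is between $(L-1)^2-18\ge L^2/2$ and $L^2$.

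Express the requirements in blocks, and take the frame sizes as vector values. A sum of $k$ values has at most $(kN)^2\le N^4$ possibilities. Lemma 4 gives a grouping by $\ell$-tuples, for some $\ell\le k$, with a common sum $(W,H)$. Here $W,H\le N$. The fraction of blocks left uncovered is at most $1-N^{-4/k}\le4(\ln N)/k$, and the fraction of area is at most twice this.

It remains to turn a tuple into a pattern. Let its frames be $W_j\times H_j$, with indices modulo $\ell$, and put
$$x(r,c)=\sum_{j=0}^{c-1}W_{r+j},\qquad y(r,c)=\sum_{j=0}^{r-1}H_{c+j}.$$
For $0\le r,c<\ell$, place a copy of frame $r+c$, with its block, on
$$[x(r,c),\,x(r,c+1)]\times[y(r,c),\,y(r+1,c)].$$
All these frames lie in the stock $W\times H$. Each member of the tuple appears $\ell$ times, so we activate the pattern at the weight of the tuple divided by $\ell$.

We check that no two items overlap. We have $|x(r+1,c)-x(r,c)|=|W_{r+c}-W_r|\le1$. Hence, for $c'>c$,
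$$x(r',c')-x(r,c+1)\ge(c'-c-1)(L-1)-|r'-r|, \tag{9}$$
and the symmetric inequality holds for $y$. Take two distinct positions. By symmetry, assume $c'-c\ge|r'-r|$. The right side of (9) is nonnegative unless $c'-c=|r'-r|=1$. In that case, (9) and its counterpart for $y$ confine the intersection of the two frames to a corner unit square of each. These squares contain no part of the interior of an item.

Finally,
$$WH-\ell\sum_jW_jH_j=-\sum_{i<j}(W_i-W_j)(H_i-H_j)\le\ell^2 .$$
The pattern thus wastes at most $\ell^2+18\ell^2$, and produces area at least $\ell^2L^2/2$. Its loss is at most $38/L^2$. □

*Proof of Theorem 13.* The lower bound is in Corollary 8. For the upper bound we may assume that $N$ exceeds an absolute constant, since Proposition 3 covers the other cases.

Normalize the required area to 1, and put
$$G=N^{(2/3)^q},\qquad\sigma_j=N^{-(2/3)^{q-j}}\quad(0\le j\le q).$$
Then $G\sigma_0=1$, $\sigma_{j+1}=\sigma_j^{3/2}$ and $\sigma_q=1/N$. In round $j=0,\dots,q-1$, apply Lemma 14 to the remaining order with
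$$k_j=\lceil8\sigma_j^{-1/2}\ln N\rceil\le9N^{1/3}\ln N\le N/10 .$$
By induction, the area entering round $j$ is at most $G\sigma_j$. The waste of the round is therefore at most
$$38\,G\sigma_jk_j^2/N^2=O\big(G(\ln N)^2/N^2\big).$$

After $q$ rounds, area at most $G/N$ remains. As noted in Section 2, we may assume that the first stock size has both sides above $N/2$. Cut the remainder from this size, in grids of one item size. These have loss $O(1/N)$, and so add waste $O(G/N^2)$. The plan uses at most $q$ stock sizes, and adding up the waste proves the bound. □

## 5 A note on integrality and complexity

Fractional activation levels matter little when requirements are large. Suppose that an order has $m$ item sizes. Once the stock sizes are fixed, the best plan solves a linear program with $m$ equations, so it needs at most $m$ patterns. Rounding their levels up adds at most $mAB$ to the material used. Our upper bounds thus hold for integer plans with this additive term, counting overproduction as waste as in [3]. The term becomes negligible as the requirements are scaled up. The lower bounds apply to integer plans directly.

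For fixed $A,B$, the plan of Theorem 9 can be found with an expected number of arithmetic operations polynomial in $m$ and $p$. Each step enumerates tuples involving at most $K$ items, and a random set $\mathcal W$ satisfies (5) with probability at least $1/(32A)$. The guarantee is on the loss itself, and is not a ratio to the optimum of the given order.

We have not optimized the constants, and they are too large to give useful numerical bounds for a plant like that of [3]. The upper bounds also assume a free choice of stock sizes within a factor of two in each direction, which is a wider range than that plant offers.

Three gaps remain.

- Theorem 9 leaves a polylogarithmic factor in the term in $p$.
- For arbitrary patterns and a fixed number $q$ of widths, Theorem 13 places the exponent of $1/N$ only between $2-(2/3)^q$ and $2$. We do not know whether a single stock size always suffices for loss $N^{-2+o(1)}$.
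- For arbitrary patterns, our bounds do not match when $q$ grows as a power of $N$.
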